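# The Error Probability of Noisy Threshold Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy decision tree reads its input through queries that are answered correctly with a fixed probability $p>1/2$. Feige, Raghavan, Peleg and Upfal determined, up to a constant factor, the depth needed to compute the $K$-of-$N$ threshold function with error probability $Q$. This paper determines that depth up to an additive $O(N)$, uniformly in $N$, $K$ and $Q\le 1/3$. It also determines the least error probability at every depth up to a constant factor. The formula contains the exact error exponent of every threshold function, and for majority it contains a term of order $N\log\log(1/Q)$. The optimum is attained by a deterministic rule that needs no knowledge of $p$, $Q$ or the depth.

**Key words.** noisy computation, decision trees, threshold functions, error exponents, fault-tolerance

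**AMS subject classifications.** 68Q17, 68M15, 62L05

## 1. Introduction.

An algorithm that receives unreliable answers gains reliability by repeating its questions. The cost can be measured by the expected number of questions, or by the number asked in the worst case. The second measure imposes a deadline: a run that has been misled cannot take extra time to recover. Feige, Raghavan, Peleg and Upfal [4] used the worst-case measure, while recent work on sharp constants [5], [14], [16] mostly uses the expectation. This paper returns to the worst-case measure and finds how reliably a threshold function can be computed by a given deadline.

### 1.1. Model.

We use the noisy Boolean decision trees of [4]. An internal node queries one of the bits $x_1,\dots,x_N$. The answer is correct with probability $p$ and wrong with probability $q=1-p$, independently of all other answers. This is the *static* adversary of [4]; the *dynamic* adversary is considered in §4. A probabilistic tree is a distribution over deterministic trees, and its depth is the largest of their depths.

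The function $\mathrm{TH}^N_K$, where $N\ge2$ and $1\le K\le N$, equals 1 on the inputs of weight at least $K$. Let $D^{\rm Det}_{N,Q}(\mathrm{TH}^N_K)$ and $D^{\rm Prob}_{N,Q}(\mathrm{TH}^N_K)$ be the least depths of a deterministic and of a probabilistic tree that errs with probability at most $Q$ on every input. Put
$$m=\min\{K,N-K+1\},\qquad s=N+1-m,\qquad \rho=p/q,\qquad I=(p-q)\ln\rho .$$
Then $s\ge2$ and $m\le s\le N<2s$. By complementing the inputs and the output, we may and do assume that $K=m$.

The number $p\in(1/2,1)$ is fixed. *All constants, including those in asymptotic notation, depend on $p$ alone.* We identify an input with the set of its ones.

### 1.2. Related previous work.

The depth of $\mathrm{TH}^N_K$ was shown in [4] to be $\Theta(N\log(m/Q))$. Zhu, Wang, Ghaddar, Jiao and Wang proved that a tree of depth $d$ for OR errs with probability at least $\frac14e^{-Id/N}$ [15]. They also showed that OR has expected query complexity $(1\pm o(1))N\ln(1/Q)/I$ when $Q=o(1)$ [16].

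For general $K$, with $N\to\infty$ and $Q=o(1)$, Wang, Ghaddar, Zhu and Wang [14] placed the expected complexity between $(1-o(1))(N-m)\ln(m/Q)/I$ and $(1+o(1))N\ln(m/Q)/I$. Their upper bound also holds for the depth when $Q\ge N^{-1+\Omega(1)}$. Gu, Li and Xu [5, Theorem 1.3] state that this upper bound is tight for all $K$ and all $Q=o(1)$. Their later paper [6] gives lower bounds, up to constant factors, for general Boolean functions.

Our formula agrees to first order with that of [5] when $m=o(N)$ or $\ln(1/Q)=o(\ln N)$. When $m=\Omega(N)$ and $\ln(1/Q)=\Omega(\ln N)$, our upper bound is smaller, so the lower bound stated in [5] must exclude this range. For example, majority with $Q=1/N$ has depth $(3/2+o(1))N\ln N/I$.

Several ingredients below come from earlier work. The hard inputs of weights $K-1$ and $K$, and the use of convexity for OR, are from [4]. Exponential tilting is the classical method of [2]. Adversaries that change their story partway through are standard in computing with lies [1], [10], [12]. For $s=2$ our exponent equals Berlekamp's zero-rate exponent for the binary symmetric channel with feedback [1]. Sampling by the ranks of likelihood ratios is used in sequential anomaly detection [3], [13]. Active hypothesis testing with a deadline is studied in [9], [11].

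### 1.3. Results.

Define
$$a=\frac1{s+1},\qquad b=\frac s{s+1},\qquad \varphi=p^bq^a+p^aq^b,\qquad E_s=-\ln\varphi .$$
The function $-\ln(p^{1-t}q^t+p^tq^{1-t})$ is smooth, is positive on $(0,1/2]$, and vanishes at $0$ with derivative $I$. Hence $E_s=\Theta(1/N)$ and $1/E_s=s/I+O(1)$. For $y>0$ let
$$\Lambda(y)=\min\Big\{1+\max\{0,\ln(1/y)\},\ \frac{s}{s-m}\Big\},$$
where $s/0=\infty$. We prove the following for all $N\ge2$ and all $K$.

(1) For every $d\ge0$, the least worst-case error probability of a tree of depth $d$ for $\mathrm{TH}^N_K$ is
$$\Theta\big(\min\{1,\varepsilon\Lambda(\varepsilon)\}\big),\qquad\text{where }\ \varepsilon=m^{N/s}\varphi^d .$$

(2) For every $0<Q\le1/3$, both $D^{\rm Det}_{N,Q}(\mathrm{TH}^N_K)$ and $D^{\rm Prob}_{N,Q}(\mathrm{TH}^N_K)$ equal
$$\frac{N\ln m}{I}+\frac{\ln(1/Q)+\ln\Lambda(Q)}{E_s}\pm O(N).$$

The lower bounds (§2) hold for probabilistic trees. The upper bounds (§3) come from a single deterministic rule.

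In particular, the error exponent of $\mathrm{TH}^N_K$ is exactly $E_s$ for every fixed $N$ and $K$. The least error for OR is $\Theta(\varphi^d)$, uniformly in $N$. For the majority of an odd number of bits, the depth is
$$\frac{N\ln N}{I}+\frac{\ln(1/Q)+\ln\ln(1/Q)}{E_{(N+1)/2}}\pm O(N).$$
The factor $\Lambda$ is visible in the smallest cases. The OR of two bits and the majority of three bits have the same $\varphi$, but their least errors at depth $d\ge1$ are $\Theta(\varphi^d)$ and $\Theta(d\varphi^d)$, respectively.

## 2. Lower bounds.

The main result of this section is the lower bound in (1). We set up a change of measure, which is also used in §3, and then treat a weighted form of OR before the general case.

Consider a node $\tau$ at depth $t$ of a deterministic tree. The *score* $S_i$ is the number of answers 1 minus the number of answers 0 received for variable $i$ on the way to $\tau$. For an input $x$, let $P_x(\tau)$ be the probability of reaching $\tau$, let $\mathrm{err}(x)$ be the error probability of the tree, and let $M_x=\sum_i(2x_i-1)S_i$. Put
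$$\tilde p=p^bq^a/\varphi,\qquad \tilde q=p^aq^b/\varphi,\qquad r=\tilde p/\tilde q=\rho^{a(s-1)},\qquad v=\tilde p-\tilde q .$$
Since $\rho^{1/3}\le r\le\rho$, the number $v$ is bounded below by a positive constant.

A *script* $\pi$ assigns a bit to every internal node. Under the law $\tilde P_\pi$, each answer independently equals the scripted bit with probability $\tilde p$. Let $\xi_u=1$ if the $u$th answer follows the script, and $\xi_u=-1$ otherwise. For every tree and script, the $\xi_u$ are independent with mean $v$ under $\tilde P_\pi$. We write $\tilde P_x$ when the script gives the true values of $x$.

Let $X=\sum_{u\le t}\xi_u$. Let $H_x$ be the part of this sum coming from steps at which the scripted bit contradicts $x$. Then
$$X=M_x+2H_x,\qquad P_x(\tau)=\varphi^t\rho^{\,aX-H_x}\tilde P_\pi(\tau).\tag{2.1}$$
Both identities are checked one step at a time, using $p=\varphi\rho^a\tilde p$ and $q=\varphi\rho^{-a}\tilde q$.

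We use the martingale form of Hoeffding's inequality [8]. If $\chi_u\in\{0,1\}$ is determined by the answers before step $u$, then over any $k$ given consecutive steps,
$$\tilde P_\pi\Big\{\Big|\sum\chi_u(\xi_u-v)\Big|\ge\eta k\Big\}\le2e^{-\eta^2k/2}.\tag{2.2}$$

Let $\bar0$ be the zero input and $\bar1_j$ the input whose only one is in position $j$.

**THEOREM 2.1.** *There is a constant $n_0$ with the following property. Let $n\ge n_0$, and let $w_1,\dots,w_s>0$ have geometric mean $g$, where $\rho^{-0.9vn}\le g\le1$. Then every probabilistic tree of depth at most $n$ for the OR of $s$ variables satisfies*
$$\mathrm{err}(\bar0)+\frac1s\sum_{j=1}^sw_j\,\mathrm{err}(\bar1_j)=\Omega(\varphi^ng^b).$$

*Proof.* By linearity and padding, assume that the tree is deterministic and that all leaves have depth $n$. Write $g=\rho^{-\gamma}$ and $G=\varphi^ng^b$.

Draw the whole sequence $\xi=(\xi_1,\dots,\xi_n)$ in advance. Let $\mu(\xi)$ be its probability, $X_u$ its partial sums, and $X=X_n$. For a constant $C_1>0$ chosen below, put
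$$\ell=\lceil b(X-\gamma)+C_1s\rceil .$$
Let $t$ be the first time at which $X_t\ge\ell$, or $t=n$ if there is none.

*Run $j$* uses the signs $\xi$ and the script that follows $\bar0$ for $t$ steps and $\bar1_j$ afterwards. Let $\tau_j(\xi)$ be its leaf. Let $H_j$ and $H'_j$ be the sums of $\xi_u$ over its queries to variable $j$ with $u\le t$ and with $u>t$, respectively. The runs agree up to time $t$, so $\sum_jH_j=X_t$. Define
$$W_j=w_j\rho^{aX-H_j}g^{-b},\qquad W'_j=\rho^{aX-H'_j}g^{-b}.$$
By (2.1),
$$\mu(\xi)W_j=w_jP_{\bar1_j}(\tau_j)/G,\qquad \mu(\xi)W'_j=P_{\bar0}(\tau_j)/G.\tag{2.3}$$

Call $\xi$ *regular* if

(i) $X-X_u\ge0.9v(n-u)$ for all $0\le u\le n-n_0$, and

(ii) $H'_j\le X-X_t+n_0+v^{-1}\ln(4s)$ for all $j$.

We claim that $\xi$ is regular with probability at least $1/2$. By (2.2) and a union bound, (i) fails with probability at most $1/4$ if $n_0$ is large.

For (ii), condition on $X$, which makes $t$ a stopping time. By exchangeability, the mean of $\xi_u$ given $X$ and the earlier signs is $(X-X_{u-1})/(n-u+1)$. Let $Z_j$ be the sum of $\xi_u$ over those steps $u>t$ at which this mean is at least $0.9v$ and run $j$ queries a variable other than $j$. A random sign $\zeta$ with mean at least $\tanh(v/2)$ has $\mathbf Ee^{-v\zeta}\le1$. Hence $\mathbf Ee^{-vZ_j}\le1$. By Markov's inequality, with probability at least $3/4$ every $Z_j$ is at least $-v^{-1}\ln(4s)$. Under (i), the condition on the mean omits at most $n_0$ steps, so $X-X_t-H'_j\ge Z_j-n_0$. This proves the claim.

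Let $\xi$ be regular. Then $X\ge0.9vn\ge\gamma$, so $\ell>0$ and $X_t\le\ell$. Since $b=as$, the geometric mean of the $W_j$ is
$$g^a\rho^{aX-X_t/s}\ge\rho^{-C_1-1}=:c_1 .$$
The inequality of the arithmetic and geometric means now gives
$$\frac1s\sum_{j:\,W_j\ge c_1/4}\sqrt{W_j}\ \ge\ \frac{\sqrt{c_1}}2.\tag{2.4}$$
If $t<n$, then $X_t=\ell$, and (ii) gives
$$\log_\rho W'_j\ge C_1s-n_0-v^{-1}\ln(4s).$$
Choose $C_1$ so that this implies $W'_j\ge s$. If $t=n$, then $H'_j=0$ and $W'_j\ge1$.

We next control the sequences that lead to the same leaf. Given $j$ and $\tau_j(\xi)$, the value of $X$ determines $\xi$. Indeed, it determines $\ell$, and $t$ is the first time at which the answers 0 on the path outnumber the answers 1 by at least $\ell$, or $n$ if there is no such time. Moreover, $\mu(\xi)$ is proportional to $r^{X/2}$, and $X\equiv n\pmod 2$. By (2.3), as $\xi$ ranges over the sequences with $\tau_j(\xi)=\tau$, the values of $W_j$ are therefore distinct terms of a geometric progression with ratio $r$. The same holds for $W'_j$. Summing geometric series, we obtain
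$$\sum_{\substack{\xi:\ \tau_j(\xi)=\tau\\ W_j\ge c_1/4}}\mu(\xi)\sqrt{W_j}=O\Big(\frac{w_jP_{\bar1_j}(\tau)}G\Big),\qquad \sum_{\substack{\xi:\ \tau_j(\xi)=\tau\\ W'_j\ge s}}\mu(\xi)=O\Big(\frac{P_{\bar0}(\tau)}{sG}\Big).\tag{2.5}$$

Divide the regular sequences into three classes.

- All runs output 0. By (2.4) and the first part of (2.5), this class has probability $O\big(\sum_jw_j\,\mathrm{err}(\bar1_j)/(sG)\big)$.
- Some run outputs 1, and $t<n$. By the second part of (2.5), summed over $j$ and the leaves labeled 1, this class has probability $O(\mathrm{err}(\bar0)/G)$.
- Some run outputs 1, and $t=n$. Here all runs coincide and their leaf determines $\xi$. By (2.3), this class has probability at most $\mathrm{err}(\bar0)/G$.

The three probabilities add up to at least $1/2$. □

We now pass to an arbitrary threshold.

**THEOREM 2.2.** *Let $\varepsilon=m^{N/s}\varphi^d$. Every probabilistic tree of depth $d$ for $\mathrm{TH}^N_K$ has worst-case error probability $Q=\Omega(\min\{1,\varepsilon\Lambda(\varepsilon)\})$.*

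Here is the idea. We cut the tree at a depth $t_0$ near its leaves and treat the two parts separately.

(A) A reliable tree has already told weight $m-1$ from weight $m$ at the cut. On an input of weight $m-1$, this forces it to have located the ones.

(B) Below the cut, the tree must still compute the OR of the other $s$ variables, and Theorem 2.1 applies.

Queries spent on the ones do not help in (B), so the error grows with the total score $A$ of the ones. Locating them makes $A$ large enough to give the factor $m^{N/s}$. The factor $\Lambda$ comes from rare runs in which the evidence favors weight $m$ for a while. In such runs $A$ is larger still, and when $m$ is close to $s$ the increase makes up for their rarity.

*Proof of Theorem 2.2.* The least error is nonincreasing in $d$, and an extra level multiplies $\varepsilon$ by $\varphi\ge2\sqrt{pq}$. It is thus enough to treat $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$, which is chosen last. We may also assume $Q\le\varepsilon\Lambda(\varepsilon)$.

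By averaging, fix a deterministic tree, with all leaves at depth $d$, whose mean errors on weights $m-1$ and $m$ add up to at most $2Q$. Let $\tilde P_{(k)}$ be the average of $\tilde P_y$ over the inputs $y$ of weight $k$.

Let $C_0$ be a large constant. If $d\le C_0N^2$, call the tree *short* and put $n=0$. Otherwise call it *long* and put $n=2\lceil2ad/3\rceil$. Let $t_0=d-n$. For a long tree $ad\ge C_0N/2$, and so
$$n\ge n_0,\qquad \tfrac43ad\le n\le1.4ad,\qquad d/2\le t_0\le bd.$$

**LEMMA 2.3.** *There is a constant $c_0>0$ such that, with $\delta=\varepsilon^{c_0}$,*
$$\sum_{\tau\text{ at depth }t_0}\min\{\tilde P_{(m-1)}(\tau),\tilde P_{(m)}(\tau)\}\le\delta .$$
*If the tree is long, then also $\tilde P_y\{-\sum_{j\notin y}S_j>1.2vbd\}\le\delta/2$ at depth $t_0$, for every input $y$.*

*Proof.* The displayed sum is at most the sum of the two error probabilities of any test between $\tilde P_{(m-1)}$ and $\tilde P_{(m)}$ at depth $t_0$.

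For a short tree, use its output as the test. Since $\tilde p-p=O(1/N)$, the Cauchy–Schwarz inequality bounds its error under $\tilde P_y$ by
$$\mathrm{err}(y)^{1/2}\Big(1+\frac{(\tilde p-p)^2}{pq}\Big)^{d/2}=O\big(\mathrm{err}(y)^{1/2}\big).$$
The sum is therefore $O(\sqrt Q)$, which is at most $\varepsilon^{1/3}$ when $\varepsilon_0$ is small.

For a long tree, test whether at least $m$ scores are positive at depth $t_0$. Let $y$ have weight $m-1$ or $m$. Call $j$ *critical* if flipping $y_j$ gives an input $y'$ of the other weight. If the test errs on $y$, then $(2y_j-1)S_j\le0$ at depth $t_0$ for some critical $j$. Denote this event by $\mathcal A_j$.

Take the script that follows $y$ for $d-n/2$ steps and $y'$ afterwards. It gives $\mathcal A_j$ the same probability as $\tilde P_y$ does. Apply (2.2) to the whole run, and to the queries to $j$ in each half of the last $n$ steps. Outside an event of probability $O(e^{-\Omega(ad)})$, on $\mathcal A_j$ we have
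$$X\ge0.97vd,\qquad H_y,\ H_{y'}\le1.1vn/2\le0.77vad .$$
Every leaf is wrong for $y$ or for $y'$. Thus (2.1) gives
$$\tilde P_y(\mathcal A_j)\le\varphi^{-d}\rho^{-0.2vad}\big(\mathrm{err}(y)+\mathrm{err}(y')\big)+O(e^{-\Omega(ad)}).$$

If $y$ is uniform of one weight and $j$ is a uniform critical index, then $y'$ is uniform of the other weight. Also $\ln(1/\varepsilon)\le E_sd=O(ad)$, so $Q\varphi^{-d}=O(N^2ad)$. A union bound over $j$ shows that the test errs with probability $O(N^3ad)e^{-\Omega(ad)}$. For large $C_0$ this is $e^{-\Omega(ad)}$, which is at most $\varepsilon^{c_0}/2$ for small $c_0$.

The last assertion follows from (2.2) and $d/2\le t_0\le bd$, after decreasing $c_0$ if necessary. □

At any node, put $z_i=r^{S_i}$ and $z^y=\prod_{i\in y}z_i$, so that $\tilde P_y=\tilde P_{\bar0}\,z^y$. Let $e_k$ be the $k$th elementary symmetric polynomial in the $z_i$. Define
$$R=\frac{\tilde P_{(m)}}{\tilde P_{(m-1)}}=\frac ms\cdot\frac{e_m}{e_{m-1}},\qquad R'=\frac{\tilde P_{(m-2)}}{\tilde P_{(m-1)}}=\frac{s+1}{m-1}\cdot\frac{e_{m-2}}{e_{m-1}},\tag{2.6}$$
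with $R'=0$ if $m=1$. Both are martingales under $\tilde P_{(m-1)}$. Newton's inequalities [7] state that $e_k/\binom Nk$ is log-concave in $k$. Hence $RR'\le1$.

Let $x=x(\tau)$ consist of $m-1$ variables of largest score at $\tau$, with ties broken by index. Put
$$A=\sum_{i\in x}S_i,\qquad B=\sum_{j\notin x}S_j,\qquad \kappa=\frac{m-1}{s-1}\in[0,1].$$

**LEMMA 2.4.** *Suppose that $R\le1/8$ and $R'\le2$ at a node. Then $z^x\ge e_{m-1}/2$ and $m\rho^{B/s}\le1$. If $m\ge2$, then also $\rho^{aA}\ge(s/(2R'))^\kappa$.*

*Proof.* The first assertion is trivial for $m=1$, so let $m\ge2$. A monomial of $e_{m-1}^2$ with exactly $2k$ variables of degree one has coefficient $\binom{2k}k$. Its coefficient in $e_me_{m-2}$ is $\binom{2k}{k+1}$, which is at least half as large when $k\ge1$. The monomials with $k=0$ add up to at most $z^xe_{m-1}$, since $z^x$ is the largest term of $e_{m-1}$. Therefore
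$$\frac14\ge RR'\ge\frac{e_me_{m-2}}{e_{m-1}^2}\ge\frac12\Big(1-\frac{z^x}{e_{m-1}}\Big),$$
which proves the first assertion.

For every $m$ we have $e_m\ge z^x\sum_{j\notin x}z_j\ge z^xs\,r^{B/s}$, and so $m\,r^{B/s}\le2R\le1$. Thus $B\le0$, and the second assertion follows from $r\le\rho$.

Similarly, $e_{m-2}\ge z^x\sum_{i\in x}z_i^{-1}$ gives $R'\ge\frac s2r^{-A/(m-1)}$ for $m\ge2$. The last assertion follows because $\rho^{aA}=r^{A/(s-1)}$. □

Call a node at depth $t_0$ *good* if $R\le1/8$, $R'\le2$ and, when the tree is long, $-B\le1.2vbd$. Let $T_0=1/(72\rho\delta)$. For small $\varepsilon_0$ we have $\ln T_0=\Omega(1+\ln(1/\varepsilon))$.

**LEMMA 2.5.** *Let $1\le T\le T_0$. Under $\tilde P_{(m-1)}$, the run reaches a good node with $R'\le2/T$ with probability at least $1/(8\rho T)$.*

*Proof.* By Lemma 2.3, $\tilde P_{(m)}\{R<T\}\le T\delta\le1/2$ at depth $t_0$. So under $\tilde P_{(m)}$, with probability at least $1/2$, the run meets a node with $R\ge T$ by time $t_0$.

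At the first such node $R\le\rho T$, because $R$ starts at 1 and a step multiplies it by at most $r$. The same event therefore has probability at least $1/(2\rho T)$ under $\tilde P_{(m-1)}$. At that node $R'\le1/R\le1/T$. By Markov's inequality for the martingale $R'$, we conclude that $R'\le2/T$ at depth $t_0$ with probability at least $1/(4\rho T)$.

By Lemma 2.3, the nodes at depth $t_0$ with $R>1/8$ have probability at most $8\delta$. At a node with $R\le1/8$ and $R'\le2$, Lemma 2.4 says that $x(\tau)$ is the true input with conditional probability at least $1/2$. By Lemma 2.3 again, those of these nodes that violate the condition on $B$ have probability at most $\delta$. Finally, $9\delta\le1/(8\rho T)$. □

We can now finish the proof of Theorem 2.2. Let $\tau$ be good, let $x=x(\tau)$, and let $\mathrm{err}_\tau$ denote the error of the subtree at $\tau$. Put $w_j=m\rho^{S_j}$ for $j\notin x$. Since $\binom Nm=\frac sm\binom N{m-1}$, the inputs $x$ and $x\cup\{j\}$ contribute
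$$\frac{P_x(\tau)}{\binom N{m-1}}\Big[\mathrm{err}_\tau(x)+\frac1s\sum_{j\notin x}w_j\,\mathrm{err}_\tau(x\cup\{j\})\Big]\tag{2.7}$$
to the sum of the two mean errors through the node $\tau$. The $w_j$ have geometric mean $g=m\rho^{B/s}\le1$.

We claim that the bracket is $\Omega(\varphi^ng^b)$. For a long tree, $\log_\rho(1/g)\le1.2vad\le0.9vn$. The claim is then Theorem 2.1, with the queries to variables of $x$ simulated by coin tosses. For a short tree, $\tau$ is a leaf, so the bracket is at least $g=g^bg^a$. Here $g^a\ge\rho^{-ad/s}=\Omega(1)$.

Next, $g^b=m^b\rho^{aB}=\Omega(m\rho^{aB})$. By (2.1) and Lemma 2.4, the factor before the bracket in (2.7) is at least $\frac12\varphi^{t_0}\rho^{a(A-B)}\tilde P_{(m-1)}(\tau)$. Summing over the good nodes gives
$$Q=\Omega\big(m\varphi^d\,\mathbf E[\rho^{aA};\ \text{good}]\big),$$
where the expectation is under $\tilde P_{(m-1)}$.

If $m=1$, then $A=0$ and $\Lambda\le2$, and Lemma 2.5 with $T=1$ completes the proof. If $m\ge2$, Lemmas 2.4 and 2.5 give
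$$\mathbf E[\rho^{aA};\ \text{good}]\ge\frac{s^\kappa}4\,\mathbf E[(2/R')^\kappa;\ \text{good}]\ge\frac{s^\kappa}{32\rho}\Big(1+\kappa\int_1^{T_0}T^{\kappa-2}\,dT\Big).$$
The integral is at least $e^{-1}\min\{\ln T_0,\,1/(1-\kappa)\}$, and $1/(1-\kappa)\ge s/(2(s-m))$. So the last parenthesis is $\Omega(\Lambda(\varepsilon))$ when $\kappa\ge1/2$. The same is true when $\kappa<1/2$, because then $\Lambda\le4$. Since $ms^\kappa\ge m^{1+(m-1)/s}=m^{N/s}$, the theorem follows. □

Theorem 2.2 bounds the depth only when $Q$ is below some constant. The next theorem covers the remaining tolerances.

**THEOREM 2.6.** $D^{\rm Prob}_{N,1/3}(\mathrm{TH}^N_K)\ge(N\ln m)/I-O(N)$.

*Proof.* Assume that $m\ge2$ and that the depth satisfies $d\le(N\ln m)/I$. Fix a deterministic tree as before. In this proof we use the true noise, on a uniform input $y$ of weight $m-1$. Define $R$ and $R'$ at the leaves as in (2.6), but with the laws $P$ and with $z_i=\rho^{S_i}$.

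We have $\mathbf ER=\mathbf ER'=1$ and $\alpha:=\mathbf E\min\{1,R\}\le2/3$. Write $R=\min\{1,R\}\max\{1,R\}$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbf E\sqrt R\le\sqrt{\alpha(2-\alpha)}\le\sqrt{8/9},\qquad \mathbf E(RR')^{1/4}\le(8/9)^{1/4}.$$
As $8/9<0.9$, there are constants $c,C>0$ such that, with probability at least $c$, we have $RR'\le0.9$ and $R,R'\le C$.

Fix such a leaf. Let $\eta$ be the point of $[e_{m-2}/e_{m-1},\,e_{m-1}/e_m]$ nearest to $m/s$. By (2.6), $\eta=\Theta(m/s)$. Consider a sum of independent bits with odds $\eta z_1,\dots,\eta z_N$, and let $V$ be its variance. Its probabilities $f_k\propto e_k\eta^k$ are log-concave and have a mode at $m-1$. They satisfy $f_mf_{m-2}/f_{m-1}^2\le0.9$.

This forces $V=O(1)$. Indeed, the characteristic function has modulus at most $e^{-2Vu^2/\pi^2}$ for $|u|\le\pi$, so Fourier inversion gives $|f_{k+1}-f_k|=O(1/V)$. For $V\ge1$, Chebyshev's inequality gives $f_{m-1}=\Omega(V^{-1/2})$. The ratio $f_mf_{m-2}/f_{m-1}^2$ is then $1-O(V^{-1/2})$.

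Now $V=\sum_i\eta z_i/(1+\eta z_i)^2\ge\frac14\sum_ie^{-|\ln(\eta z_i)|}$. By convexity, $\sum_i|\ln(\eta z_i)|\ge N\ln N-O(N)$. Since $|\ln\eta|\le\ln(N/m)+O(1)$, with probability at least $c$ we have
$$\ln\rho\cdot\sum_i|S_i|\ge N\ln m-O(N).$$

On the other hand, let $Y_i=(2y_i-1)S_i$. Then $\sum_i|S_i|=M_y+2\sum_i\max\{0,-Y_i\}$. The last sum has expectation $O(N)$, because $\mathbf E\rho^{-Y_i}=1$. Also $M_y$ has mean $(p-q)d$ and variance at most $d=O(N^2)$. Thus $\sum_i|S_i|\le(p-q)d+O(N)$ with probability greater than $1-c$. The two events intersect, which gives $Id\ge N\ln m-O(N)$. □

## 3. Upper bounds.

The tree that matches these bounds is given by the following rule. Let $\theta=\lfloor s/m\rfloor$.

> Start with all scores equal to 0. At each step, query a variable whose score is the $m$th largest, breaking ties by index. When time runs out, output 1 if and only if the $m$th largest score is at least $\theta$.

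**THEOREM 3.1.** *After $d$ steps, this rule errs on any input with probability $O(\varepsilon\Lambda(\varepsilon))$, where $\varepsilon=m^{N/s}\varphi^d$.*

We shall show that every error can be explained by at most two stretches of misleading answers. Each explanation defines a script, and (2.1) bounds its probability. The sum over explanations is efficient because $X$ has the same distribution under all scripts.

Fix an input $x$ of arbitrary weight. Let $U$ and $-L$ be the maximum and the minimum of the $m$th largest score over the times $0,\dots,d$. Thus $U,L\ge0$.

**LEMMA 3.2.** *At a leaf that is wrong for $x$, we have $M_x\le(m-1)U+(s-1)L+2N$.*

*Proof.* List the scores in nonincreasing order. An answer 1 raises an entry in one of the positions $1,\dots,m$. An answer 0 lowers an entry in one of the positions $m,\dots,N$. Only scores in $[-L,U]$ are ever changed. So the first $m-1$ entries lie in $[0,U+1]$, and the last $s-1$ lie in $[-L-1,0]$. Let $\sigma$ be the final $m$th entry.

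If $x$ has weight at least $m$, then $\sum_{i\in x}S_i$ is at most the sum of the first $m$ entries. Hence
$$M_x\le(m-1)(U+1)+(s-1)(L+1)+\sigma,$$
and an error means $\sigma<\theta\le N$. If $x$ has smaller weight, then $\sum_{i\in x}S_i$ is at most the sum of the first $m-1$ entries. The same bound holds with $-\sigma$ in place of $\sigma$, and an error means $\sigma\ge\theta>0$. □

The *leg* $(i;\alpha\to\beta)$ consists of the queries to variable $i$ from the moment its score first equals $\alpha$ until the score then reaches $\beta$. At that point the leg is *complete*. If $\alpha=\beta$, it contains no queries. Its *height* is $|\alpha-\beta|$.

Let $J$ be a fixed set of $m$ ones of $x$, or the set of all its ones if there are fewer than $m$. We use two kinds of legs.

- A *low leg* is $(j;0\to-L)$ with $j\in J$, or $(j;-L\to\theta)$ with $x_j=0$. Write its height as $L+\lambda_j$, where $\lambda_j\in\{0,\theta\}$.
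- For $U>\theta$, a *high leg* is $(i;U\to\theta)$ with $x_i=1$, or $(i;\theta\to U)$ with $x_i=0$. Its height is $U-\theta$.

Summing over the variables that have a low leg, we get
$$\sum_j\rho^{-\lambda_j}\le m+N\rho^{-\theta}=O(m).\tag{3.1}$$

Each of these legs moves a score against the true value of its variable. By the gambler's ruin bound, a given leg of height $h$ is completed with probability at most $\rho^{-h}$.

An ordered list of one or two legs defines a script, which contradicts $x$ inside the legs and follows $x$ elsewhere. If both legs belong to the same variable, we look for the start of the second only from the moment the first is complete. At a leaf where the whole list is complete, $H_x$ is the sum of the heights.

**LEMMA 3.3.** *A run that errs on $x$ completes a low leg. If $U>\theta$, it also completes a high leg, and these two legs, in a suitable order, form a complete list.*

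*Proof.* At least $m$ variables have visited the score $U$, and at least $s$ have visited $-L$. Since $m+s=N+1$, any set of $m$ variables meets any set of $s$ variables. In the statements about high legs, assume $U>\theta$.

Suppose that $x$ has weight at least $m$. Some $j\in J$ has visited $-L$, and so completes its low leg. At least $s$ variables finish below $\theta$, and one of them, $i$, has visited $U$. It completes its high leg, whatever the value of $x_i$.

Suppose that $x$ has smaller weight. Some $i$ with $x_i=0$ has visited $U$, and so completes its high leg. At least $m$ variables finish at $\theta$ or above, and one of them, $j$, has visited $-L$. It completes its low leg, whatever the value of $x_j$.

If $i\ne j$, the order is immaterial. If $i=j$, put the low leg first exactly when this variable visits $-L$ before its first visit to $U$. The score moves by unit steps and $-L\le0<\theta<U$. So the first leg is complete, and the second has begun, by the time both $U$ and $-L$ have been visited. The second leg either ends at that time, or ends later because the final score is on the other side of $\theta$ or equal to it. □

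*Proof of Theorem 3.1.* Assume $\varepsilon\le1$. Let $\pi_0,\pi_1,\dots$ be any scripts. The variable $X$ has the same distribution under all of them, so we may take the following sum inside one expectation, where it is a geometric series. For every real $\Gamma$,
$$\sum_{L\ge0}\tilde{\mathbf E}_{\pi_L}\big[\rho^{aX-L};\ aX-L\le\Gamma\big]\le\frac{\rho^\Gamma}{1-\rho^{-1}}.\tag{3.2}$$

Put $u_0=\theta+\lceil\log_\rho N\rceil$. We have $a(m+1)\theta\le2$ and $a(m+1)\le1$. Also $N^{2/s}=O(1)$ and $(N/m)^{m/s}=O(1)$. It follows that
$$m\varphi^d\rho^{a(m+1)u_0}=O\big(m\varphi^dN^{(m+1)/s}\big)=O\big(\varphi^dm^{1+(m-1)/s}\big)=O(\varepsilon).\tag{3.3}$$

First consider the wrong leaves with $U\le u_0$. For each, use the script of a completed low leg alone. Then $H_x=L+\lambda_j$. Lemma 3.2 and (2.1) give $X\le(m-1)u_0+(s+1)L+4N$, and hence
$$aX-L\le a(m+1)u_0+8,\qquad P_x(\tau)=\varphi^d\rho^{-\lambda_j}\rho^{aX-L}\tilde P_\pi(\tau).$$
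Sum over the leaves and over $L$ by (3.2), and then over $j$ by (3.1). By (3.3), these leaves have total probability $O(\varepsilon)$.

Now fix $k\ge1$, and let $Q_k$ be the probability of a wrong leaf with $U=u_0+k$. Use the script of the list in Lemma 3.3. Then $H_x=L+\lambda_j+U-\theta\le L+U$. Therefore $X\le(m+1)U+(s+1)L+2N$, and
$$aX-L\le a(m+1)U+4,\qquad P_x(\tau)=\varphi^d\rho^{-\lambda_j}\rho^{\theta-U}\rho^{aX-L}\tilde P_\pi(\tau).$$
There are at most $2N$ choices of the high leg and the order, and $N\rho^{\theta-U}\le\rho^{-k}$. Summing as before, and using $1-a(m+1)=a(s-m)$, we get
$$Q_k=O\big(m\varphi^d\rho^{-k}\rho^{a(m+1)(u_0+k)}\big)=O\big(\varepsilon\rho^{-a(s-m)k}\big).$$
If $s>m$, this gives $\sum_kQ_k=O(\varepsilon s/(s-m))$.

In every case, the gambler's ruin bound for the high leg gives $Q_k\le N\rho^{\theta-U}\le\rho^{-k}$. Together with $Q_k=O(\varepsilon)$, this yields $\sum_kQ_k=O(\varepsilon(1+\ln(1/\varepsilon)))$. □

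Theorems 2.2 and 3.1 prove result (1). It remains to solve for the depth.

**THEOREM 3.4.** *For $0<Q\le1/3$, both $D^{\rm Det}_{N,Q}(\mathrm{TH}^N_K)$ and $D^{\rm Prob}_{N,Q}(\mathrm{TH}^N_K)$ equal*
$$\frac{N\ln m}I+\frac{\ln(1/Q)+\ln\Lambda(Q)}{E_s}\pm O(N).$$

*Proof.* Let $F(y)=y\Lambda(y)$ and $y_0=Q/\Lambda(Q)$. Since $Q^2\le y_0\le Q$, we have $Q\le F(y_0)\le2Q$. For all $y>0$ and $\omega\ge1$, we also have $F(\omega y)\ge F(y)\,\omega/(1+\ln\omega)$.

Take $\omega$ to be a large constant. By Theorem 3.1, every depth with $\varepsilon\le y_0/\omega$ suffices. By Theorem 2.2, no depth with $\varepsilon\ge\omega y_0$ suffices, provided that $Q$ is below a certain constant. Both boundaries lie at
$$d=\frac{(N/s)\ln m+\ln(1/y_0)\pm O(1)}{E_s}.$$
This is the stated expression, because $1/E_s=s/I+O(1)$. For the remaining values of $Q$, the second term of that expression is $O(N)$, and the lower bound is Theorem 2.6. □

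## 4. Extensions and open problems.

A dynamic adversary [4] may give each node any probability of correctness that is at least $p$. The lower bounds carry over at once. The rule of §3 loses at most a logarithmic factor in its error, as follows.

For every script, $\varphi^{-t}\rho^{H_x-aX}$ is a supermartingale under such an adversary. Indeed, a step multiplies $\rho^{H_x-aX}$ by $\rho^{\mp a}$ or by $\rho^{\mp b}$, with the minus sign for a correct answer, and
$$p\rho^{-a}+q\rho^a=p\rho^{-b}+q\rho^b=\varphi .$$
Hence $\Pr\{aX-H_x\le\Gamma\}\le\varphi^d\rho^\Gamma$. Use this in place of (3.2). Each value of $L$ then obeys the bound that was obtained for all values together. The gambler's ruin bound still holds, so by (3.1) the errors with $L>\log_\rho(m/\varepsilon)$ have total probability $O(\varepsilon)$. For $\varepsilon\le1$, the error is therefore $O(\varepsilon\Lambda(\varepsilon)\ln(2m/\varepsilon))$.

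Against a dynamic adversary, then, the exponent is still $E_s$, and Theorem 3.4 holds with $O(N\ln\ln(m/Q))$ in place of $O(N)$. We do not know whether this loss is necessary.

Our constants depend on $p$, and it would be useful to have bounds that are uniform as $p$ tends to $1/2$ or to $1$. Two further questions are to find the coefficient of the linear term in Theorem 3.4, and to determine the least error probability of every symmetric function up to a constant factor.
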